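\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BiPR}{\textup{\texttt{BiPR}}}
\newcommand{\Seq}{\textup{\texttt{SequentialBiPR}}}

\title{A Short Proof that Bidirectional PageRank Estimation Is Nearly
Instance-Optimal on Graphs with Few Very High Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thorup and Wang proved that an adaptive bidirectional algorithm for estimating
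the PageRank of one vertex is instance-optimal, up to a polylogarithmic factor,
on directed graphs with few vertices of degree close to the order $n$. We give a
short, self-contained proof of this theorem. As in their work, the termination
probability is constant, $n$ is known, the graph is accessed through arbitrarily
ordered adjacency lists, and competing algorithms must be correct on all graphs.
If at most $h$ vertices have in- or out-degree above $(1-\eps)n$, we obtain the
factor $O((h+\log n)\log n/\eps)$. It is linear in $h$, as in a later theorem of
Bertram, Jensen, Thorup, Wang, and Yan. The lower bound uses one graph
modification and one inequality about random walks. The upper bound uses a
simpler adaptive variant of the algorithm, whose accuracy and running time both
follow from Wald's identities for a single sum.
\end{abstract}

\section{Introduction}

PageRank~\cite{PBMW98} measures how central a vertex is in a directed graph
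$G=(V,E)$ with $n$ vertices. Fix a constant $\alpha\in(0,1)$. An
\emph{$\alpha$-discounted walk} tosses a coin at each vertex it reaches,
including the first. With probability $\alpha$ it stops there, and otherwise it
follows a uniformly random out-edge. Our graphs may have loops but no parallel
edges, and every vertex has an out-edge (a dangling vertex is given a loop).
Write $\pi(v,t)$ for the probability that the walk from $v$ stops at $t$. The
\emph{PageRank} of $t$ is
\[
\pi(t)=\frac1n\sum_{v\in V}\pi(v,t).
\]

\paragraph{Problem formulation.}
An instance is a pair $(G,t)$, and the task is to estimate $\pi(t)$ using the
queries of Section~\ref{sec:prelim}. An algorithm is \emph{good} if there are
constants $C\ge1$ and $\gamma>0$ such that, on every instance, its output lies
in $[\pi(t)/C,\,C\pi(t)]$ with probability at least $1/2+\gamma$.

\paragraph{The bidirectional algorithm.}
The algorithm \BiPR{} of Lofgren, Banerjee, and Goel~\cite{LBG16}, which
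simplifies~\cite{LBGC14}, first pushes probability mass backward from $t$ by the
method of Andersen et al.~\cite{ABC08}. It then samples forward walks to account
for the mass that has not been pushed. Wang, Wei, Wen, and Yang~\cite{WWWY24}
showed that this approach takes $O(n^{1/2}m^{1/4})$ time on graphs with $m$
edges, and that this is optimal in the worst case.

\subsection{Instance-Optimality}

Instance-optimality~\cite{FLN03} is a guarantee about each input separately. A
good algorithm is \emph{instance-optimal within a factor $\phi$} on $(G,t)$ if
its expected time there is at most $\phi$ times that of any good algorithm. The
competitor may be designed for $(G,t)$, but it must remain good on all graphs.

Thorup and Wang~\cite{TW25} identified the quantity that governs this question.
For $r\ge0$, let
\begin{equation}\label{eq:Tstar}
V_r=\{v\in V\mid \pi(v,t)\ge r\},\qquad
T_r=\sum_{v\in V_r}(1+\din(v)),\qquad
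T^*=\max_{r\in[0,1]}\min\{T_r,\ r/\pi(t)\}.
\end{equation}
They gave an adaptive variant of \BiPR{} with expected time $O(T^*\log n)$. They
also proved that every good algorithm needs
$\Omega\bigl(\eps T^*/((h+1)^2\log^{3/2}n)\bigr)$ time if at most $h$ vertices
have in- or out-degree above $(1-\eps)n$. The two bounds match up to a
polylogarithmic factor on the class $\mathcal G^*$ of graphs for which $h$ and
$1/\eps$ can be taken polylogarithmic. They showed that \BiPR{} is not
instance-optimal without a degree condition.

\subsection{Our Contribution}

We give a short proof of their theorem, in the following stronger form.

\begin{theorem}\label{thm:main}
Let $\alpha$ be constant, and consider the query model of
Section~\ref{sec:prelim}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item An adaptive variant of \BiPR{} (Algorithm~\ref{alg:seq}) estimates
$\pi(t)$ on every instance within a factor $1\pm\log^{-1/4}n$, with probability
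at least $1-\log^{-1/4}n$, in expected time $O(T^*\log n)$.
\item Let $\eps\in(0,1]$, and suppose that at most $h$ vertices of $G$ have in-
or out-degree above $(1-\eps)n$. Then the expected time of every good algorithm
on $(G,t)$ is
\[
\Omega\left(\eps\cdot\min\left\{\frac{T^*}{h+1},\ \frac{n}{\log n}\right\}\right),
\qquad\text{and hence}\qquad
\Omega\left(\frac{\eps\,T^*}{h+\log n}\right).
\]
\end{enumerate}
\end{theorem}

On the graphs in (b), the algorithm is therefore instance-optimal within a
factor $O((h+\log n)\log n/\eps)$. This is polylogarithmic on $\mathcal G^*$.
The class contains all graphs with $m=\widetilde O(n)$, since we can take
$\eps=1/2$ and $h\le 4m/n$.

Theorems~\ref{thm:lower} and~\ref{thm:upper} below imply the detailed statements
in~\cite[Theorems 3.1, 4.1, and 6.1]{TW25}, with all the query types allowed
there. Our adaptive variant of \BiPR{} differs from theirs. It uses fully
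independent walks, and we do not claim that its output is unbiased. We do not
revisit their counterexamples or their extensions to multigraphs and weighted
graphs.

\subsection{Other Related Work}

Bertram, Jensen, Thorup, Wang, and Yan~\cite{BJT26} study the more general
problem of estimating $\pi(s,t)$ for a given pair. Their algorithm combines
forward pushes, backward pushes, and sampling, and guesses its time budget by
doubling. As a special case they obtain the factor $\widetilde O((h+1)/\eps)$
for PageRank. The linear dependence on $h$ is thus their result. Our comparison
rests on the overview in their introduction, and we claim no priority for the
device that gives this dependence here. Lower bounds by altering rarely queried
edges also appear in the proof that bidirectional Dijkstra is instance-optimal
on positively weighted multigraphs~\cite{HHR25}.

\subsection{Techniques}

\paragraph{Lower bound.}
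The plan comes from~\cite{TW25}. Find a vertex $y\in V_r$ that can receive new
in-edges unnoticed, and a random set $W$ of rarely visited vertices. Free part
of $W$ from its out-edges, and direct the freed vertices toward $y$. The danger
is that rewiring destroys the walks from $y$ to $t$. To handle this,
\cite{TW25} proves three perturbation lemmas, introduces a second candidate for
$y$, and distinguishes cases according to which candidate survives.

We instead choose $W$ \emph{outside $V_r$}. This costs almost nothing, because
$V_r$ is small. Now $y$ maximizes $\pi(\cdot,t)$ on $W\cup\{y\}$, and a
first-entrance argument shows that the whole rewiring leaves $y$ with at least
an $\alpha$ fraction of its value (Lemma~\ref{lem:max}). One construction then
works for every $h$.

\paragraph{Upper bound.}
The algorithm of~\cite{TW25} doubles a budget, computes three independent
estimates per round, and uses two of them to decide whether to return the third.
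We pay for each push in advance with sampled walks, scale every sample into
$[0,1]$, and stop when the sum of \emph{all} samples reaches a fixed threshold.
This is the stopping rule of Dagum, Karp, Luby, and Ross~\cite{DKLR00}, applied
to samples whose scale changes as the pushing proceeds. Wald's
identities~\cite{Wal47}, which we derive in place, bound both the error and the
time.

We also push all large residues simultaneously, in the spirit of the
level-by-level pushes in~\cite{BL15,WGWZ21}. The bound on the residues then
shrinks geometrically, so there is no need to count how often a vertex is
pushed.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Query model.}
We use the model of~\cite{TW25}. The vertices are $1,\dots,n$, and $n$ is known
and sufficiently large. At unit cost, an algorithm can ask for the in- or
out-degree of a vertex, or for the $i$-th entry in its list of in- or
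out-neighbors. An out-of-range index returns a null value. A \emph{jump} to a
uniformly random vertex is made by drawing a random index, so it does not depend
on the edges. Arithmetic and dictionary operations take constant (expected)
time.

\paragraph{Additional queries allowed in the lower bound.}
A competing algorithm may also ask whether two vertices are adjacent, and may
ask for the $i$-th entry in a vertex's list of non-in-neighbors or of
non-out-neighbors. Each vertex thus has four lists. Their orders are arbitrary
and are part of the instance, so a good algorithm must be correct for all
orders. This convention is explicit in~\cite{TW25} for the neighbor lists, and
the argument there needs it for the non-neighbor lists as well.

\paragraph{Notations.}
Throughout, $f(v)=\pi(v,t)$ in the input graph $G$. A subscript, as in
$\pi_{G^+}$, indicates another graph. The base of $\log$ is $2$. Hidden
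constants depend only on $\alpha$ and, for a good algorithm, on $C$ and
$\gamma$. We use three elementary facts:
\begin{equation}\label{eq:basic}
\pi(t)\ge\alpha/n,\qquad r\,|V_r|\le n\pi(t),\qquad 1\le T^*\le n/\alpha .
\end{equation}
The first two hold because $\pi(t)$ is the average of $f$ and $f(t)\ge\alpha$.
For the third, $V_{\pi(t)}\neq\emptyset$ gives $T^*\ge1$, and $r\le1$ gives
$T^*\le1/\pi(t)$. The maximum in~\eqref{eq:Tstar} is attained, since $T_r$ is
non-increasing and left-continuous in $r$. We fix a maximizer $r^*$, so
\begin{equation}\label{eq:rstar}
T_{r^*}\ge T^*\qquad\text{and}\qquad r^*/\pi(t)\ge T^* .
\end{equation}

\paragraph{Paper organization.}
Section~\ref{sec:lower} proves Theorem~\ref{thm:main}(b), and
Section~\ref{sec:upper} proves Theorem~\ref{thm:main}(a). The two sections are
independent.

\section{Lower Bounds}\label{sec:lower}

Call a vertex \emph{heavy} if its in- or out-degree in $G$ exceeds $(1-\eps)n$,
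and \emph{light} otherwise.

\begin{theorem}\label{thm:lower}
Let $\eps\in(0,1]$, let $G$ have at most $h$ heavy vertices, and put $g=h+1$.
Let $A$ be any algorithm, and let $T\ge1$ be its expected time on $(G,t)$. For
$\Gamma\ge1$ and $r\in(0,1]$ with $V_r\ne\emptyset$, define
\[
k=\left\lceil\frac{2\Gamma g}{\alpha(1-\alpha)^2}\cdot\frac{n\pi(t)}{r}\right\rceil,
\qquad
\delta=\frac{8gT}{T_r}+\frac{16(k+\ln(4n))\,T}{\eps n}.
\]
If $\delta<1$, then there is a graph $G^+$ on $V$ with
$\pi_{G^+}(t)\ge\Gamma\pi(t)$ such that, with probability at least $1-\delta$
over the random seed, $A$ gives the same output on $(G,t)$ and $(G^+,t)$.
\end{theorem}

We first draw the consequences. Since $n\pi(t)/r\ge|V_r|\ge1$, rounding up
changes $k$ by at most a factor $2$, and so
\begin{equation}\label{eq:delta}
\delta=O\left(T\left(\frac{g}{T_r}+\frac{\Gamma g\,\pi(t)}{\eps r}
+\frac{\log n}{\eps n}\right)\right).
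\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $A$ be good, and take $\Gamma=2C^2$ and $r=r^*$. If $\delta<1$, no output is
correct for both $G$ and $G^+$. With probability at least $2\gamma$ both runs
are correct, and then their outputs differ. Hence $\delta\ge2\gamma$, which also
holds trivially if $\delta\ge1$. By~\eqref{eq:rstar} and~\eqref{eq:delta},
\[
2\gamma\le\delta=O\left(\frac{T}{\eps}\left(\frac{g}{T^*}+\frac{\log n}{n}\right)\right).
\]
This is the first bound. The second follows from $T^*\le n/\alpha$.
\end{proof}

To recover~\cite[Theorems 3.1 and 6.1]{TW25}, suppose that for some $r$,
\[
T=O\left(\min\left\{\frac{T_r}{g\log^{1/2}n},\
\frac{\eps r}{g\,\pi(t)\log^{3/2}n}\right\}\right).
\]
The hypothesis there is stronger, with $g^2$ in the second denominator. As
$T\ge1$, we have $r>0$ and $V_r\neq\emptyset$. Take $\Gamma=\log n$.
Using $1/n\le\pi(t)/r$ in~\eqref{eq:delta} gives $\delta=O(\log^{-1/2}n)$. Thus
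$\pi_{G^+}(t)=\omega(\pi(t))$, and the outputs agree with probability $1-o(1)$,
which is their conclusion.

The rest of this section proves Theorem~\ref{thm:lower}. We have
$k\ge2g|V_r|$ by~\eqref{eq:basic}. Together with $\delta<1\le T$, this gives
\begin{equation}\label{eq:k}
g+|V_r|\ \le\ k\ <\ k+\ln(4n)\ <\ \eps n/16 .
\end{equation}

\subsection{A Technical Lemma}

The following is our only estimate of the loss caused by rewiring. It takes the
place of~\cite[Lemmas 3.2--3.4]{TW25}, and extends the decomposition of walks
used in the last of these.

\begin{lemma}\label{lem:max}
Let $U\subseteq V$, and let $y\in U$ maximize $f$ on $U$. Let $G^+$ be a graph
on $V$ in which every vertex of $\{y\}\cup(V\setminus U)$ has the same
out-degree, and the same out-neighbors outside $U$, as in $G$. Then
$\pi_{G^+}(y,t)\ge\alpha f(y)$.
\end{lemma}

\begin{proof}
Let $a$ be the probability that the walk from $y$ stops at $t$ without ever
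taking a step into $U$. By hypothesis, $a$ is the same in both graphs, so
$\pi_{G^+}(y,t)\ge a$. In $G$, the walk takes a step into $U$ with probability
at most $1-\alpha$, because it must survive its first coin toss. After the first
such step it is a fresh walk from a vertex of $U$, so it stops at $t$ with
probability at most $f(y)$. Hence $f(y)\le a+(1-\alpha)f(y)$, that is,
$a\ge\alpha f(y)$.
\end{proof}

\subsection{Visits and Indistinguishable Graphs}

An \emph{item} is a vertex or an ordered pair of vertices. A query \emph{visits}
the vertices that are its arguments or its answer. An adjacency query about $u$
and $v$, or a list query at $v$ that returns $u$, also visits the pairs $(u,v)$
and $(v,u)$. Let $\mu(b)$ be the probability that $A$ visits item $b$ when run
on $(G,t)$, and let $\mu(B)=\sum_{b\in B}\mu(b)$. A query visits at most two
vertices and two pairs, so
\begin{equation}\label{eq:mu}
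\mu(V)\le2T\qquad\text{and}\qquad\mu(V\times V)\le2T .
\end{equation}

\begin{lemma}\label{lem:same}
Let $G^+$ be a graph on $V$, and let $B$ be a set of items such that
\begin{enumerate}[label=\textup{(\roman*)}]
\item every vertex outside $B$ has the same in- and out-degree in $G$ and $G^+$;
\item every pair that is an edge of exactly one of the two graphs is in $B$ or
has an endpoint in $B$.
\end{enumerate}
Then the lists of $G^+$ can be ordered so that $A$ gives the same output on both
graphs with probability at least $1-\mu(B)$.
\end{lemma}

\begin{proof}
By (i), each of the four lists of a vertex outside $B$ keeps its length. Leave
its surviving entries in their positions, and put the new entries in the vacated
positions. Order the lists of vertices in $B$ arbitrarily.

Consider a query that visits no item of $B$ in $G$. If it asks for a degree or
has an out-of-range index, its answer is unchanged by (i). Otherwise it visits
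pairs $(u,v)$ and $(v,u)$, and by (ii) neither has changed status. So an
adjacency answer is unchanged, and a returned list entry is still in its
position. By induction on the queries, the two runs coincide for every seed with
which the run on $G$ avoids $B$. A union bound finishes the proof.
\end{proof}

\subsection{Basic Structures in the Graph}

We need a place to attach $g$ new in-edges to a vertex of $V_r$. For $y\in V_r$,
split its light in-neighbors into disjoint groups of size $g$, leaving fewer
than $g$ over. A \emph{port} is a pair $(y,X)$, where $X$ is either one of these
groups or empty. Its set of items is
\[
I(y,X)=\{(x,y)\mid x\in X\}\quad\text{if }X\ne\emptyset,
\qquad\text{and}\qquad I(y,\emptyset)=\{y\}.
\]

\begin{lemma}\label{lem:port}
Some port $(y,X)$ satisfies $\mu(I(y,X))\le8gT/T_r$.
\end{lemma}

\begin{proof}
If $y$ has $j\ge1$ ports, it has fewer than $jg$ light in-neighbors, so
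$1+\din(y)\le jg+h\le2jg$. There are therefore at least $T_r/(2g)$ ports in all.
Their item sets are disjoint, and by~\eqref{eq:mu} their total weight is at most
$4T$.
\end{proof}

Fix this port $(y,X)$.

\begin{lemma}\label{lem:W}
There is a set $W\subseteq V\setminus(V_r\cup X)$ such that
\begin{enumerate}[label=\textup{(\alph*)}]
\item every light vertex has at least $k$ non-in-neighbors and at least $k$
non-out-neighbors in $W$;
\item $\mu(W)\le16(k+\ln(4n))T/(\eps n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put each vertex outside $V_r\cup X$ into $W$ independently with probability
$q=4(k+\ln(4n))/(\eps n)$, which is below $1$ by~\eqref{eq:k}. Condition (a)
concerns at most $2n$ sets, each of size at least $\eps n$. By~\eqref{eq:k},
each has at least $\eps n/2$ vertices outside $V_r\cup X$. The number $Y$ of its
vertices in $W$ thus satisfies
\[
\Pr\{Y<k\}\le2^k\,\E[2^{-Y}]\le2^k(1-q/2)^{\eps n/2}
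\le2^ke^{-k-\ln(4n)}<\frac1{4n}.
\]
So (a) fails with probability less than $1/2$. Condition (b) says
$\mu(W)\le4qT$. Since $\E[\mu(W)]\le2qT$, it fails with probability at most
$1/2$ by Markov's inequality. Some $W$ therefore satisfies both.
\end{proof}

\subsection{Constructing $G^+$}

By~\eqref{eq:k} we have $h<k<n$. So a light vertex exists, and $|W|\ge k\ge g$.
Choose any sets $Z\subseteq F\subseteq W$ with $|F|=k$ and $|Z|=g$. We obtain
$G^+$ from $G$ in three steps.

\begin{enumerate}
\item \emph{Free $F$.} Delete all edges from $F$ to $W$. For each light
$v\notin W$, replace its in-edges from $F$ by equally many new in-edges from
$W\setminus F$. This is possible: if $v$ has $j$ in-neighbors in $F$, then it
has $k-j$ non-in-neighbors in $F$, and so at least $j$ in $W\setminus F$ by
Lemma~\ref{lem:W}(a). After this step, all out-neighbors of $F$ are heavy.

\item \emph{Direct $F$ to $Z$.} Add all edges from $F\setminus Z$ to $Z$.

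\item \emph{Direct $Z$ to $y$.} Add the edge $(z,y)$ for each $z\in Z$ that does
not have it yet. If $X\neq\emptyset$, compensate for each addition using a
different $x\in X$: replace $(x,y)$ by $(x,w)$, where $w\in W$ is a
non-out-neighbor of $x$. Such a $w$ exists by Lemma~\ref{lem:W}(a), since $x$ is
light and, being outside $W$, has had no out-edge changed in Steps 1 and 2.
\end{enumerate}

No step creates a parallel edge. All degrees outside $W$ are preserved, except
possibly the in-degree of $y$ when $X=\emptyset$. Vertices of $W\setminus F$
lose no out-edges, and each vertex of $F$ has an edge to $Z$ or to $y$. So every
vertex still has an out-edge, and $G^+$ is a valid input.

\subsection{Proving Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $B=W\cup I(y,X)$. Every added or deleted edge has an endpoint in $W$ or is
an edge $(x,y)$ with $x\in X$. Every vertex whose degree changes is in $B$. By
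Lemmas~\ref{lem:port} and~\ref{lem:W}(b), $\mu(B)\le\delta$. So
Lemma~\ref{lem:same} gives the claim about the outputs.

Next let $U=W\cup\{y\}$. Since $W$ avoids $V_r$, the vertex $y$ maximizes $f$ on
$U$. A vertex outside $W$ has its out-edges changed only in Step 3, where an
edge into $U$ is replaced by another edge into $U$. Lemma~\ref{lem:max}
therefore gives $\pi_{G^+}(y,t)\ge\alpha r$.

Each $z\in Z$ has an edge to $y$ and out-degree at most $h+1=g$, so
$\pi_{G^+}(z,t)\ge\alpha(1-\alpha)r/g$. Each vertex of $F\setminus Z$ has $g$
edges to $Z$ and at most $h<g$ others, so its walk moves to $Z$ with probability
at least $(1-\alpha)/2$. Hence all $k$ vertices $v\in F$ satisfy
$\pi_{G^+}(v,t)\ge\alpha(1-\alpha)^2r/(2g)$. By the choice of $k$,
\[
\pi_{G^+}(t)\ge\frac kn\cdot\frac{\alpha(1-\alpha)^2r}{2g}\ge\Gamma\pi(t).
\qedhere
\]
\end{proof}

\section{Upper Bounds}\label{sec:upper}

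\begin{theorem}\label{thm:upper}
Let $\eta,\delta\in(0,1)$ and $K=8/(\eta^2\delta)$. On every instance $(G,t)$,
Algorithm~\ref{alg:seq} returns a value in $[(1-\eta)\pi(t),(1+\eta)\pi(t)]$
with probability at least $1-\delta$. Its expected time is $O(T^*(\log n+K))$
and $\Omega(T^*)$.
\end{theorem}

Taking $\eta=\delta=\log^{-1/4}n$ gives $K=8\log^{3/4}n$. This proves
Theorem~\ref{thm:main}(a), as well as~\cite[Theorem 4.1]{TW25}.

\subsection{Review of \BiPR}

Let $M$ be the transition matrix, with $M(u,v)=1/\dout(u)$ for $(u,v)\in E$ and
$0$ elsewhere. The matrix $\Pi=\sum_{i\ge0}\alpha(1-\alpha)^iM^i$ has entries
$\pi(u,v)$. Its rows sum to $1$, its diagonal entries are at least $\alpha$, and
$\Pi=\alpha I+(1-\alpha)\Pi M$.

The push method~\cite{ABC08} keeps nonnegative vectors $p$ of \emph{reserves}
and $\rho$ of \emph{residues}. Initially $p=0$ and $\rho=\one_t$, the indicator
of $t$. For $Q\subseteq V$, let $\rho_Q$ agree with $\rho$ on $Q$ and vanish
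elsewhere. \emph{Pushing $Q$} is the simultaneous update
\begin{equation}\label{eq:push}
p\gets p+\alpha\rho_Q,\qquad\rho\gets\rho-\rho_Q+(1-\alpha)M\rho_Q .
\end{equation}
Scanning the in-lists of $Q$ performs it in time $O(\sum_{v\in Q}(1+\din(v)))$.
It changes $p+\Pi\rho$ by $(\alpha I-\Pi+(1-\alpha)\Pi M)\rho_Q=0$. So the
identity
\begin{equation}\label{eq:inv}
f=p+\Pi\rho,
\end{equation}
which holds initially, holds at all times. Put $P=\frac1n\sum_vp(v)$, and
average~\eqref{eq:inv} over all vertices:
\begin{equation}\label{eq:avg}
\pi(t)=P+\sum_{u\in V}\pi(u)\rho(u).
\end{equation}
Thus $P\le\pi(t)$. Moreover, if $u$ is the endpoint of a discounted walk from a
uniformly random vertex, then $P+\rho(u)$ has mean $\pi(t)$. This is the
estimator of \BiPR~\cite{LBG16}.

\subsection{Our Algorithm}

The algorithm keeps an upper bound $R$ on the residues, and a list $L$
containing all vertices that have ever had nonzero residue. It stores $p$ and
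$\rho$ sparsely, and updates $P$ along with $p$. We call each iteration of the
outer loop a \emph{round}, and each iteration of the inner loop a \emph{sample}.

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{$\Seq(t,K)$}\label{alg:seq}
$p\gets0$;\quad $\rho\gets\one_t$;\quad $L\gets\{t\}$;\quad $R\gets1$;\quad
$S\gets0$;\quad $\Lambda\gets0$\;
\While{\textup{true}}{
  $Q\gets\{v\in L\mid\rho(v)\ge\alpha R/2\}$;\quad
  $b\gets|L|+\sum_{v\in Q}\din(v)$\;
  \For{$j=1,\dots,b$}{
    $u\gets$ endpoint of a fresh discounted walk from a uniformly random vertex\;
    $S\gets S+(P+\rho(u))/(P+R)$;\quad $\Lambda\gets\Lambda+1/(P+R)$\;
    \lIf{$S\ge K$}{\Return $S/\Lambda$}
  }
  push $Q$ as in~\eqref{eq:push}, and add the in-neighbors of $Q$ to $L$\;
  $R\gets(1-\alpha/2)R$\;
}
\end{algorithm}

\subsection{Analysis}

\begin{lemma}\label{lem:residue}
At the start of each round, every vertex $v$ satisfies $\rho(v)\le R$ and
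$\alpha\rho(v)\le f(v)\le p(v)+R$.
\end{lemma}

\begin{proof}
Initially $\rho\le1=R$. If $\rho\le R$ before a push, then entrywise
$\rho-\rho_Q\le\alpha R/2$ and $M\rho_Q\le R$. So afterward
$\rho\le\alpha R/2+(1-\alpha)R=(1-\alpha/2)R$. The bounds on $f(v)$ follow
from~\eqref{eq:inv}, because row $v$ of $\Pi$ sums to $1$ and
$\Pi(v,v)\ge\alpha$.
\end{proof}

Imagine that the algorithm continues forever instead of returning. Let $Y_i$ and
$\lambda_i$ be the amounts that the $i$-th sample adds to $S$ and $\Lambda$, and
let $S_i$ and $\Lambda_i$ be their partial sums. The pushes and the lengths of
the rounds do not depend on the walks. So the $\lambda_i$ are deterministic and
the $Y_i$ are independent. By Lemma~\ref{lem:residue} and~\eqref{eq:avg},
\[
0\le Y_i\le1\qquad\text{and}\qquad\E[Y_i]=\pi(t)\lambda_i .
\]
The actual algorithm stops at $\tau=\min\{i\mid S_i\ge K\}$, and
$K\le S_\tau<K+1$. The first round pushes $t$, after which $P\ge\alpha/n$ and
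every $Y_i\ge\alpha/(2n)$. Hence $\tau$ is bounded by a deterministic number.

\begin{lemma}\label{lem:wald}
Let $D=S_\tau-\pi(t)\Lambda_\tau$. Then $\E[D^2]\le\E[\pi(t)\Lambda_\tau]\le K+1$.
\end{lemma}

\begin{proof}
Write $D=\sum_i\one[\tau\ge i]\,(Y_i-\E[Y_i])$, a finite sum. The event
$\tau\ge i$ and all earlier terms are determined by $Y_1,\dots,Y_{i-1}$. So the
terms have mean zero and are uncorrelated. Mean zero gives
$\E[\pi(t)\Lambda_\tau]=\E[S_\tau]\le K+1$. Since $Y_i\in[0,1]$, we have
$\Var[Y_i]\le\E[Y_i]$, and so
\[
\E[D^2]=\sum_i\Pr\{\tau\ge i\}\Var[Y_i]
\le\sum_i\Pr\{\tau\ge i\}\,\pi(t)\lambda_i=\E[\pi(t)\Lambda_\tau].\qedhere
\]
\end{proof}

\subsection{Proving Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Goodness.} By Lemma~\ref{lem:wald} and Markov's inequality,
\[
\Pr\{|D|>\eta K/2\}\le\frac{4(K+1)}{\eta^2K^2}\le\frac{8}{\eta^2K}=\delta .
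\]
Outside this event, $|D/S_\tau|\le\eta/2$. The output
$S_\tau/\Lambda_\tau=\pi(t)/(1-D/S_\tau)$ is then within a factor $1\pm\eta$ of
$\pi(t)$.

\medskip
\emph{Time is proportional to the number of samples.} A round pushes only after
drawing all $b$ of its samples. The push takes $O(b)$ time and leaves
$|L|\le b$, so computing the next $Q$ and $b$ also takes $O(b)$ time. Each walk
has expected length $O(1)$, independently of the samples before it. The expected
running time is therefore $\Theta(\E[\tau])$.

\medskip
\emph{Efficiency.} Let $r=2T^*\pi(t)$. Then $T_r\le T^*$: if $r>1$ then $T_r=0$,
and otherwise $\min\{T_r,2T^*\}\le T^*$ by~\eqref{eq:Tstar}. Call a round
\emph{early} if $\alpha^2R/2\ge r$. Since $R$ decreases geometrically and
$r\ge2\alpha/n$, the early rounds form an initial segment of $O(\log n)$ rounds.

In an early round, every $v\in Q$ has $f(v)\ge\alpha\rho(v)\ge\alpha^2R/2\ge r$,
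so $Q\subseteq V_r$. Consequently, during these rounds $L$ contains only $t$ and
in-neighbors of $V_r$, and $b\le1+2T_r\le3T^*$. The early rounds thus contain
$N=O(T^*\log n)$ samples in total.

In every later round, $P+R\le\pi(t)+2r/\alpha^2\le5T^*\pi(t)/\alpha^2$. So
$\pi(t)\lambda_i\ge\alpha^2/(5T^*)$ for all $i>N$, and therefore
$\pi(t)\Lambda_\tau\ge(\tau-N)\alpha^2/(5T^*)$. Taking expectations and using
Lemma~\ref{lem:wald},
\[
\E[\tau]\le N+5(K+1)T^*/\alpha^2=O(T^*(\log n+K)).
\]

\emph{The time is $\Omega(T^*)$.} Suppose sample $i$ belongs to a round with
$R<r^*$. By Lemma~\ref{lem:residue}, every $v\in V_{r^*}$ has $p(v)>0$. So $v$
was in $Q$ in an earlier round, where it contributed $1+\din(v)$ to $b$. Hence
$i>T_{r^*}\ge T^*$. It follows that every sample $i\le T^*$ has $R\ge r^*$, and
so $\E[Y_i]\le\pi(t)/r^*\le1/T^*$ by~\eqref{eq:rstar}. Thus
$\E[S_{\lfloor T^*\rfloor}]\le1$, and Markov's inequality gives
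$\Pr\{\tau\le T^*\}\le1/K\le1/8$. Therefore $\E[\tau]\ge7T^*/8$.
\end{proof}

\end{document}
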